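# Runtime Analysis of Evolutionary Neural Architecture Search without Optimal Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary neural architecture search (ENAS) judges an architecture by training it. The known $\Theta(n)$ runtime of the (1+1)-ENAS algorithm on the classification problem UNIFORM assumes that training returns globally optimal weights. This work analyzes the algorithm when training is actually run from random initial weights. We prove that for every local training method, and for both local and global mutation, the runtime becomes $e^{\Omega(n)}$. Within any polynomial budget, the accuracy found has asymptotically the same distribution as if the initial architecture had been trained repeatedly and never mutated. For gradient training of the blocks, the number of generations needed to reach accuracy $1-\varepsilon$, for fixed $\varepsilon\in(0,0.18]$, is $e^{\Omega(n)}$ with training from scratch, $\Theta(n^{3/2})$ if the parent is also retrained, and $\Theta(n)$ with weight inheritance. With inheritance, a perfect classifier is found in expected time $\Theta(n\log n)$.

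## 1 Introduction

Evolutionary neural architecture search (ENAS) consists of two nested optimizers. An evolutionary algorithm proposes architectures, and a training method fits their weights. An offspring may be trained from new random weights [Real et al., 2019], or it may inherit the weights of its parent [Real et al., 2017]. Experiments show that inheritance can save much training effort [Prellberg and Kramer, 2018].

Runtime analysis has so far treated the two optimizers separately. Fischer et al. [2023] analyzed the optimization of weights in a fixed architecture. Lv et al. [2024] introduced the problem UNIFORM and showed that the (1+1)-ENAS algorithm finds an optimal architecture in $\Theta(n)$ expected generations. Lv et al. [2025] extended this approach to multiclass classification. Both ENAS analyses assume optimal training. On UNIFORM, each block has one free angle, and a method such as gradient descent is supposed to find the best angles.

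As a function of such an angle, however, the accuracy of a block has $\Theta(n)$ local maxima. Gradient training reaches one near its starting point, so several blocks may settle on one region while other regions stay uncovered. This raises the question studied here: *does the algorithm still solve UNIFORM if its blocks are really trained?* We keep the evaluation of accuracy exact, so the issue is different from the finite-sample noise that Lv et al. [2024] leave for future work.

The danger is a parent whose training was lucky. Such overvaluation is well known for evolution strategies [Arnold and Beyer, 2002]. It can mislead ant colony optimization [Sudholt and Thyssen, 2012], where re-evaluation is a remedy [Doerr et al., 2012]. Real et al. [2019] conjectured that lucky models hamper ENAS, and suggested a theoretical study. The outcome is not obvious, since Antipov and Doerr [2025] proved that the (1+1) EA on noisy LeadingOnes is far more robust *without* re-evaluation. Similarly, Benito et al. [2026] gave a benchmark on which inheriting the result of local search is slower than not inheriting it. The analyses of noise just cited prescribe a noise model. In our setting the fitness distribution is produced by the training method, and it is generally unknown.

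Our contributions are as follows.

- We define a class of local trainers, and prove that each of them gives neighboring architectures nearly the same fitness distribution, far into the tail (Lemma 2).
- We deduce that with training from scratch, the algorithm accepts only $O(\log t)$ offspring in $t$ generations and needs $e^{\Omega(n)}$ generations. On polynomial budgets, mutation has asymptotically no effect on the accuracy found (Theorems 1 and 2).
- We solve gradient training of a block exactly (Lemma 1), and obtain tight bounds for retraining the parent and for weight inheritance (Theorems 3 and 4).

To our knowledge, these are the first runtime bounds for ENAS that include a non-optimal training process, and the first proof of an exponential speed-up of ENAS by weight inheritance.

## 2 Preliminaries

This section recalls the problem and the algorithm of Lv et al. [2024], and specifies three ways to combine the algorithm with training. Throughout, $n$ is a sufficiently large multiple of 4, and "w.h.p." means with probability $1-o(1)$.

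We use the bounded differences inequality [McDiarmid, 1989]. If $Z$ is a function of $k$ independent variables, each of which can change it by at most 2, then $\mathbb E e^{\lambda(Z-\mathbb EZ)}\le e^{k\lambda^2/2}$ for all real $\lambda$. For $k=O(n)$, it follows that $\operatorname{Var}Z=O(n)$ and that deviations of size $\Omega(n)$ have probability $e^{-\Omega(n)}$. Jensen's inequality and optimization over $\lambda$ also give, for any event $Q$ of positive probability,

$$|\mathbb E[Z\mid Q]-\mathbb EZ|\le\sqrt{2k\ln(1/P(Q))}. \tag{1}$$

### 2.1 Neural Architectures on UNIFORM

The unit disk is cut into $n$ equal sectors, and a chord cuts each sector into a triangle and a segment. Positive points are called green, and negative points white. In UNIFORM, sector $k$ has

- a white triangle and a green segment if $k$ is even;
- a green triangle and a white segment if $k\equiv1\pmod 4$;
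- a green triangle and a green segment if $k\equiv3\pmod 4$.

We measure angles and areas in units of one sector, so that sector $k$ is centered at angle $k\in\mathbb R/n\mathbb Z$. A triangle has area $\tau=\frac n{2\pi}\sin\frac{2\pi}n$, and a segment has area $\sigma=1-\tau=O(n^{-2})$. In particular, $n\sigma<\tau$.

Under the parameter constraints of Lv et al. [2024, Definition 2], a block of type A, B or C covers a rotated segment, sector or triangle, respectively. Its only trainable parameter is the angle of its center. A *network* is a finite collection of blocks with angles, and it classifies the union of the covered regions as positive.

The *gain* $F$ of a network is its covered green area minus its covered white area. Accuracy equals $F/n$ plus a constant, so we use $F$ as the fitness. The *error* is one minus the accuracy.

An *architecture* is a vector of block counts $x=(n_A,n_B,n_C)$. We write $m(x)=n_B+n_C$, denote the unit vectors by $e_A,e_B,e_C$, and let $|x|$ be the $\ell_1$-norm.

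### 2.2 ENAS Algorithm

The initial architecture $x_0$ is uniform on $\{0,\dots,n/4\}^3$. An *operation* proposes a change $\xi$. Each addition $e_X$ and each removal $-e_X$ has probability $1/9$, and each modification $e_Y-e_X$ with $X\ne Y$ has probability $1/18$. An operation that would make a count negative is void.

An offspring is produced by $K$ independent operations. Local mutation uses $K=1$, and global mutation uses $K\sim1+\mathrm{Pois}(1)$. The offspring replaces the parent if its fitness is at least as large.

To train an architecture *from scratch* means to give its blocks independent uniform angles and then apply a trainer. The initial architecture is always trained this way. We compare three protocols.

1. **Training from scratch.** Each offspring is trained from scratch. The parent keeps the fitness of its trained network.
2. **Retraining.** In each generation, both parent and offspring are independently trained from scratch.
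3. **Weight inheritance.** Operations act on the trained network of the parent. Removal and modification pick a uniformly random block of the chosen type. A modification between B and C, which only adds or deletes the chord neuron, keeps the angle. Every other new block starts at a uniform angle. New blocks are trained, and identical blocks are merged.

Let $T_\varepsilon$ be the first generation in which a network of error at most $\varepsilon$ is produced.

Fix a constant $\gamma\in(0,1/20)$, and call $x_0$ *typical* if all its counts are at least $\gamma n$. This has probability at least $1-12\gamma-o(1)$. **All theorems are conditional on an arbitrary typical $x_0$, and hold for both mutations.** Hidden constants may depend on $\gamma$, on $\varepsilon$, and on the range $r$ defined next.

## 3 Constructing an Analyzable Training Model

We first define the trainers under study. We then compute one of them explicitly, and finally derive the properties that they all share.

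### 3.1 Trainer Definition

**Definition 1 (Local trainer).** Let $r\ge1$ be an integer constant. A local trainer of range $r$ is a possibly randomized rule for changing the angles of a network, with the following properties.

- (T1) No angle moves by more than $r$.
- (T2) Suppose that the blocks form two groups, and that starting angles in different groups are more than $2r+1$ apart. Then the output on each group has the same distribution as if that group were trained alone.
- (T3) A B-type block that is trained alone, starting within $1/8$ of the center of an entirely green sector, ends with gain at least $1/2$.

The block in (T3) starts with gain at least $3/4$, so (T3) holds whenever training does not lower the accuracy. The groups in (T2) cannot overlap within the permitted range, so the gain is a sum of two unrelated terms.

The definition therefore covers joint gradient flow and coordinate search with the angles clipped to range $r$. It even covers exact joint maximization of the accuracy within range $r$, with ties broken separately in separated groups. The number of training steps is not restricted.

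### 3.2 Explicit Fitness under Gradient Training

**Definition 2 (Gradient trainer).** Each block follows the gradient flow of its own accuracy, as a one-block classifier, to its limit.

**Lemma 1.** *The gradient trainer is a local trainer of range 1. From a uniform starting angle, a block of type B or C ends at the center of a uniformly random odd sector. A block of type A ends exactly on a uniformly random one of the $3n/4$ green segments.*

The proof is a direct computation, given in the appendix. For this trainer, let $I$ be the number of covered green triangles, and let $J$ be the number of covered green segments minus the number of covered white segments. Then

$$F=\tau I+\sigma J.$$

Since $-n/4\le J\le 3n/4$ and $n\sigma<\tau$, selection compares the pairs $(I,J)$ lexicographically.

### 3.3 Fitness Distribution under Any Local Trainer

Let $F_x$ be the gain of $x$ after training from scratch, and let $q_x(v)=P(F_x\ge v)$.

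**Lemma 2.** *Fix $r$ and constants $0<a<b$. There are $c,C>0$ such that, for every local trainer of range $r$, the function*

$$\Psi_x(v)=\min\Big\{\sqrt{\ln(e/q_x(v))},\;c\sqrt n\Big\}$$

*satisfies*

$$|\Psi_x(v)-\Psi_y(w)|\le\frac{C}{\sqrt n}\big(|x-y|+\lceil|v-w|\rceil\big) \tag{2}$$

*for all real $v,w$ and all $x,y$ with counts in $[an,bn]$.*

Inequality (2) remains true if $c$ is decreased. Since $e^{1-\Psi^2}=\max\{q,e^{1-c^2n}\}$ is a Lipschitz function of $\Psi$, it implies

$$|q_x(v)-q_y(w)|=O\big((1+|x-y|+|v-w|)/\sqrt n\big). \tag{3}$$

The idea is that a few extra blocks planted in a random empty part of the disk are statistically almost invisible. Now $k$ extra B-type blocks gain at least $k/2$ if planted apart, but only $O(r)$ if planted together. Hence the distribution of $F_x$ must be nearly invariant under a shift. This use of local modifications is in the spirit of Kesten's [1963] pattern argument for self-avoiding walks.

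*Proof of Lemma 2.* Put $\ell=4r+4$ and $M=\lfloor n/\ell\rfloor$. For $1\le i\le M$, let *window* $i$ be the half-open arc of length $\ell$ centered at $\ell i-1$. The windows are disjoint, and each is centered on an entirely green sector. The *core* of a window consists of the angles within $1/8$ of its center.

Fix a type $X$ and an integer $0\le k\le\ell+2$, and train $x+ke_X$ from scratch. Let $E_i$ be the event that exactly $k$ blocks start in window $i$, all of type $X$ and all in the core. Then

$$P(E_i)=\binom{n_X+k}{k}(4n)^{-k}(1-\ell/n)^{|x|}=\Omega(1),$$

and this value does not depend on $i$.

*Step 1: conditioning on a random window has little effect.* Let $Z=\sum_i\mathbf 1_{E_i}$. Then $\mathbb EZ=\Omega(n)$, and one starting angle changes $Z$ by at most 2. For an event $Q$ of probability $q>0$, put

$$q'=\frac1M\sum_iP(Q\mid E_i)=q\,\frac{\mathbb E[Z\mid Q]}{\mathbb EZ}.$$

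Write $\psi=\sqrt{\ln(e/q)}$ and $\psi'=\sqrt{\ln(e/q')}$. By (1), there is a constant $C_1$ with $|q'/q-1|\le C_1\psi/\sqrt n$. Set $c=1/(4C_1)$.

If $\psi\le2c\sqrt n$, then $|\psi'^2-\psi^2|=|\ln(q'/q)|\le2C_1\psi/\sqrt n$, and so $|\psi'-\psi|\le2C_1/\sqrt n$. Otherwise $\psi'^2\ge\psi^2-C_1\psi/\sqrt n\ge\psi^2/4$, and both $\psi$ and $\psi'$ exceed $c\sqrt n$. Thus, after truncation at $c\sqrt n$, the two values differ by $O(n^{-1/2})$. This also holds for $q=0$, as then $q'=0$.

*Step 2: planting blocks.* Given $E_i$, the blocks outside window $i$ have counts $x$, and their angles are independent and uniform outside the window. They start more than $2r+1$ away from the core. By (T2), their gain after training has a distribution that depends on neither $k$ nor $X$. By (T1), the total gain is this gain plus the gain of the core blocks.

Suppose that the gain of the core blocks always lies in $[s,s']$. Let $p(v)$ be the value of $q'$ for $k=0$ and $Q=\{F_x\ge v\}$. Then the value of $q'$ for $Q=\{F_{x+ke_X}\ge v\}$ lies between $p(v-s)$ and $p(v-s')$. Applying Step 1 to both architectures gives

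$$\Psi_x(v-s')-O(n^{-1/2})\le\Psi_{x+ke_X}(v)\le\Psi_x(v-s)+O(n^{-1/2}). \tag{4}$$

*Step 3: planting together and apart.* For $k=\ell+2$ blocks of type B, (T1) allows $s'=\ell/2=k/2-1$. For one block of type B, (T2) and (T3) allow $s=1/2$. We use the left inequality of (4) once in the first case, and the right inequality $k$ times in the second case. This gives

$$\Psi_x(v+1)\le\Psi_{x+ke_B}(v+k/2)+O(n^{-1/2})\le\Psi_x(v)+O(n^{-1/2}).$$

As $\Psi_x$ is nondecreasing, (2) follows for $x=y$.

For one block of any type we can take $[s,s']=[-1,1]$. Thus (4) now yields $|\Psi_{x+e_X}(v)-\Psi_x(v)|=O(n^{-1/2})$. Summing along a shortest lattice path from $x$ to $y$ proves (2). ∎

We also need to know that architectures near the initial one are poor.

**Lemma 3.** *There is $\varepsilon_0=\varepsilon_0(r)>0$ such that every $y$ with $|y-x_0|\le n/1000$, trained from scratch, has error greater than $\varepsilon_0$ with probability $1-e^{-\Omega(n)}$. For the gradient trainer, at least $0.183n$ green triangles stay uncovered with this probability, so we may take $\varepsilon_0=0.18$.*

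*Proof.* In expectation, $\Omega(n)$ windows contain no starting angle. By (T1), the central green sector of each such window stays uncovered. For the gradient trainer, $m(y)\le0.501n$, so the expected number of uncovered green triangles is $\frac n2(1-2/n)^{m(y)}>0.1835n$. Both counts are concentrated by the bounded differences inequality. ∎

## 4 Runtime Analysis

We now analyze the three protocols in turn.

### 4.1 Training from Scratch

Theorem 1 shows that the architecture almost stops evolving. Theorem 2 identifies the accuracy that is reached instead.

**Theorem 1.** *Consider training from scratch with any local trainer. There is $c_1>0$ such that, for $1\le L\le c_1n$, the following holds with probability $1-O(e^{-L})$. In the first $e^L$ generations, at most $402L$ offspring are accepted, and every trained architecture is within distance $808L$ of $x_0$.*

*Consequently, $T_{\varepsilon_0}\ge e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.*

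**Theorem 2.** *In the same setting, let $v_t$ be the fitness of the parent after $t$ generations. If $\ln t=o(n^{1/3})$, then*

$$\sup_v\big|P(v_t<v)-P(F_{x_0}<v)^{t+1}\big|=o(1).$$

Thus the search performs like the best of $t+1$ independent trainings of $x_0$.

The proof of Theorem 1 adapts a classical fact about records of independent samples [Rényi, 1962]: each new record halves, on average, the probability of the next one. Lemma 2 shows that the accompanying change of architecture is too small to make up for this loss.

*Proof of Theorem 1.* Apply Lemma 2 with $a=\gamma/2$ and $b=1$. Put $\eta=1/100$, and decrease $c$ so that $2cC\le\eta$. Let $\delta=e^{1-c^2n}$ and $\tilde q=\max\{q,\delta\}$. Then (2) gives

$$|\ln\tilde q_x(v)-\ln\tilde q_y(w)|\le\eta\big(|x-y|+\lceil|v-w|\rceil\big). \tag{5}$$

Choose $c_1$ so small that $808c_1\le\gamma/2$ and $\delta\le\eta e^{-4c_1n}$.

Since $\mathbb Ee^K=O(1)$, the probability that $K>2L$ in one of the first $e^L$ generations is $O(e^{-L})$. We may therefore analyze the process that discards all offspring with $K>2L$.

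Let $x$ be the parent and $v$ its fitness. Let $D$ be the sum of $K$ over all accepted offspring, so that $|x-x_0|\le2D$. Stop as soon as $D\ge400L$ or $\tilde q_x(v)<e^{-3L}$. We claim that, until then,

$$Z=e^{\eta D}\,\tilde q_x(v)$$

is a supermartingale.

Fix a state before stopping, and an offspring $y$ obtained by $K\le2L$ operations. By (5), $\tilde q_y(v)\ge e^{-4L}\ge\delta/\eta$. Hence $\tilde q=q$ at both $(x,v)$ and $(y,v)$, and

$$e^{-2\eta K}\le q_y(v)/q_x(v)\le e^{2\eta K}.$$

For every $w\ge v$, inequality (5) also bounds the probability of the value $w$:

$$P(F_y=w)\le\tilde q_y(w)-\tilde q_y(w+1)+\delta\le\eta\,\tilde q_y(w)+\delta\le2\eta\,q_y(v).$$

Let $F$ and $F'$ be independent copies of $F_y$, both conditioned to be at least $v$. Then

$$\frac{\mathbb E\,q_y(F)}{q_y(v)}=P(F'\ge F)=\frac{1+P(F'=F)}2\le\frac12+\eta,$$

and so $\mathbb E\,\tilde q_y(F)\le0.52\,q_y(v)$.

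The offspring is accepted with probability $q_y(v)$, and its fitness is then distributed as $F$. Given $K$ and $y$, the expected change of $Z$ is therefore at most

$$Z\,q_y(v)\Big(0.52\,e^{\eta K}\frac{q_y(v)}{q_x(v)}-1\Big)\le Z\,q_x(v)\big(0.52\,e^{5\eta K}-e^{-2\eta K}\big).$$

For both mutations, $0.52\,\mathbb Ee^{K/20}<0.58$, whereas

$$\mathbb E\big[e^{-2\eta K}\mathbf 1_{K\le2L}\big]\ge e^{-0.04}P(K\le2)>0.70.$$

This proves the claim.

Initially $Z\le1$. If the process stops with $\tilde q_x(v)\ge e^{-3L}$, then $D\ge400L$ and $Z\ge e^L$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-L}$.

Suppose instead that it stops with $\tilde q_x(v)<e^{-3L}$. By (5), each offspring of this parent is accepted with probability at most $e^{-2L}$. Hence none is accepted within $e^L$ generations, except with probability $e^{-L}$.

Outside these exceptional events, $D\le402L$ throughout the first $e^L$ generations. All trained architectures are then within distance $804L+4L$ of $x_0$.

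For the last assertion, let $L$ be a sufficiently small constant multiple of $n$. Apply Lemma 3 and a union bound over the generations. ∎

*Proof of Theorem 2.* Put $L=\max\{\ln t,\ln n\}$. Modify the process so that it trains $x_0$ in place of any architecture farther than $808L$ from $x_0$. By Theorem 1, this changes the probabilities in question by $o(1)$.

Fix $v$ and let $q=q_{x_0}(v)$. Every trained architecture $y$ now satisfies $|\Psi_y(v)-\Psi_{x_0}(v)|=O(L/\sqrt n)$. Also, $v_t$ is the maximum of the $t+1$ fitness values observed so far.

If $q<e^{-3L}$, then $q_y(v)\le e^{-2L}$ for all these $y$. Both probabilities in the theorem are then $1-o(1)$.

If $q\ge e^{-3L}$, then $\Psi_{x_0}(v)=O(\sqrt L)$, and hence $|\ln(q_y(v)/q)|=O(L^{3/2}/\sqrt n)=o(1)$. Each training thus reaches $v$ with conditional probability $(1\pm o(1))q$, whatever the history. Therefore $P(v_t<v)=(1-(1\pm o(1))q)^{t+1}$. The derivative of $u\mapsto(1-uq)^{t+1}$ has absolute value at most $1/u$ when $0<uq\le1$. So this probability is $(1-q)^{t+1}+o(1)$, uniformly in $v$. ∎

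### 4.2 Retraining

Retraining removes the advantage of a lucky parent. Selection remains weak, however, because one block changes the gain by $O(1)$, while the random fluctuations have order $\sqrt n$.

**Theorem 3.** *With retraining and any local trainer, w.h.p. $T_{\varepsilon_0}=\Omega(n^{3/2})$. With the gradient trainer and any fixed $\varepsilon\in(0,0.18]$, w.h.p. $T_\varepsilon=\Theta(n^{3/2})$.*

The proof uses drift analysis [He and Yao, 2001]. For the upper bound, we need to show that the segments have a negligible influence on selection. This is the purpose of the next lemma.

**Lemma 4.** *Fix $\beta\ge1$, and suppose that $n_B,n_C\ge\gamma n/2$ and $m(x)\le\beta n$, with $n_A$ arbitrary. Let $(I,J)$ and $(I',J')$ be independent results of gradient training of $x$ from scratch. Then, uniformly in $i$ and $j$,*

$$P(I=i)=O(n^{-1/2}),\qquad P(I=i,\,J=j)=O(n^{-1}),\qquad P(I=I',\,J<J')=\Omega(n^{-1/2}).$$

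*Proof.* The distribution of $I$ does not depend on $n_A$, and $I=i$ confines $F$ to an interval of length less than 1. The first bound thus follows from (3), applied to the architecture $(n_B,n_B,n_C)$.

For the second bound, pair the sectors $4k+1$ and $4k+3$. Call a pair *split* if exactly one of its sectors receives at least one B-type block. A pair is split with probability

$$2\big((1-2/n)^{n_B}-(1-4/n)^{n_B}\big)=\Omega(1).$$

Hence there are $\Omega(n)$ split pairs, except with probability $e^{-\Omega(n)}$.

Condition on the A-type blocks. For each pair, also condition on the two sets of B/C-type blocks on its sectors, without revealing which set lies on which sector. This determines $I$ and the split pairs, and the other pairs contribute fixed amounts to $J$.

The orientations of the split pairs are independent fair coins. In one orientation the B-type blocks contribute $-1$ to $J$, and in the other they contribute 0 or 1. By the Littlewood–Offord inequality [Erdős, 1945], a sum of $s$ nonzero numbers with independent fair signs takes any given value with probability $O(s^{-1/2})$. Thus

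$$P(I=i,\,J=j)\le O(n^{-1/2})P(I=i)+e^{-\Omega(n)}=O(n^{-1}).$$

Finally, $\operatorname{Var}I=O(n)$, so half of the mass of $I$ lies on $O(\sqrt n)$ values. The Cauchy–Schwarz inequality gives $P(I=I')=\Omega(n^{-1/2})$. Subtracting $P(I=I',J=J')=O(1/n)$ and using symmetry proves the third bound. ∎

*Proof of Theorem 3.* We only consider $O(n^{3/2})$ generations. Since $P(K>\ln n)=n^{-\omega(1)}$, we may condition each $K$ to be at most $\ln n$.

For a fixed linear function $U$ of the counts, its *drift* is its conditional expected change in one generation. The change of $U$ minus the accumulated drift is a martingale whose increments have bounded variance. By Kolmogorov's inequality, w.h.p. at all times considered,

$$\big|U(x_t)-U(x_0)-\text{accumulated drift}\big|\le n^{0.8}. \tag{6}$$

*Lower bound.* Let $\rho=\min\{\gamma/4,1/2000\}$. While $|x-x_0|\le\rho n$, no operation is void, so the proposed change $y-x$ has mean zero. The offspring $y$ is accepted with probability $\mathbb E\,q_y(F_x)$. By (3), this differs from $\mathbb E\,q_x(F_x)$ by $O(K/\sqrt n)$.

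Each count therefore has drift $O(n^{-1/2})$ in absolute value. By (6), w.h.p. the parent stays within distance $\rho n$ of $x_0$ for $\Omega(n^{3/2})$ generations. Lemma 3 now gives both lower bounds.

*Upper bound.* Put $\beta=1+\ln(1/\varepsilon)$. We estimate the drift at a parent $x$ that satisfies the hypotheses of Lemma 4. Let $F'=\tau I'+\sigma J'$ be its retrained gain. For integers $|d|\le\ln n$, define

$$g(d)=P(F_{x+de_C}\ge F'),$$

where the two trainings are independent. By symmetry, $g(0)\ge1/2$.

Let $F$ and $I$ belong to $x+de_C$. A further C-type block covers a new triangle with probability $1-2I/n$, so

$$g(d+1)-g(d)=\mathbb E\big[(1-2I/n)\,\mathbf 1_{F<F'\le F+\tau}\big].$$

Given $F$, the event in the indicator allows only $O(1)$ values of $I'$. For $d=0$, it contains the event $\{I=I',J<J'\}$. Moreover, $1-2I/n\ge e^{-2\beta}/2$ except with probability $e^{-\Omega(n)}$. Lemma 4 thus yields

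$$0\le g(d+1)-g(d)=O(n^{-1/2}),\qquad g(1)-g(0)=\Omega(n^{-1/2}). \tag{7}$$

An offspring $y=x+\Delta$ has as many B/C-type blocks as $x+m(\Delta)e_C$. By Lemma 1, their trainings can be coupled so that the values of $I$ agree and the values of $J$ differ by at most $2K$. By Lemma 4, $y$ is therefore accepted with probability $g(m(\Delta))+O(K/n)$.

Let $\xi_1,\dots,\xi_K$ be the proposed operations, and let $\hat\Delta=\sum_i\xi_i$. Let $\nu$ be the expected number of them that are executed while $n_A=0$. Only these can be void, so $P(\Delta\ne\hat\Delta)\le\nu$. Split $g$ as $g(0)+(g-g(0))$, and replace $\Delta$ by $\hat\Delta$ in the second part. By (7) and $\mathbb E\,U(\hat\Delta)=0$, the drift of $U$ is

$$g(0)\,\mathbb E\,U(\Delta)+\mathbb E\big[U(\hat\Delta)\,g(m(\hat\Delta))\big]+O\Big(\frac{\nu\ln^2n}{\sqrt n}+\frac1n\Big). \tag{8}$$

Each $\xi_i$ is symmetric and satisfies $m(\xi_i)\in\{0,\pm1\}$. Given $K$, it is independent of $d_i=\sum_{j\ne i}m(\xi_j)$. Pairing $\xi_i$ with $-\xi_i$ shows that the middle term of (8) equals $\kappa\,\mathbb E[U(\xi)m(\xi)]$, where

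$$\kappa=\mathbb E\sum_{i=1}^K\frac{g(d_i+1)-g(d_i-1)}2=\Omega(n^{-1/2}).$$

The estimate follows from (7), since all summands are nonnegative and $P(K=1)\ge1/e$.

We apply (8) in two cases.

1. Let $U=n_X+n_A/2$ with $X\in\{B,C\}$. Then $\mathbb E[U(\xi)m(\xi)]=2/9$. At $n_A=0$ the void proposals are $-e_A$, $e_B-e_A$ and $e_C-e_A$. Their expected contribution to $U$ would have been $-\frac1{18}+\frac1{36}-\frac1{36}$, so $\mathbb E\,U(\Delta)=\nu/18$. The first term of (8) is thus at least $\nu/36$, which absorbs the error term involving $\nu$. The drift is at least $c_2/\sqrt n$ for a constant $c_2>0$.
2. Let $U=n_A$, and suppose that $n_A>\ln n$. Then $\nu=0$, $\mathbb E\,U(\Delta)=0$ and $\mathbb E[U(\xi)m(\xi)]=-2/9$. The drift is negative.

Let $S$ be the first time at which the parent violates the hypotheses of Lemma 4, and let $t^*=\lceil2\beta n^{3/2}/c_2\rceil$. Assume (6) for the three functions above, and let $t\le\min\{S,t^*\}$.

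Apply case 2 from the generation after the last one with $n_A\le\ln n$, or from time 0 if there is none. This gives $n_A(t)\le n_A(0)+2n^{0.8}$. Case 1 then gives

$$n_X(t)\ge n_X(0)+c_2t/\sqrt n-2n^{0.8}\qquad\text{for }X\in\{B,C\}.$$

So neither count falls below $\gamma n/2$, and we must have $S\le t^*$ and $m(x_S)>\beta n$.

The next retraining leaves at most $\frac n2e^{-2\beta}<\varepsilon n/4$ green triangles uncovered in expectation, and w.h.p. at most $\varepsilon n/2$. Its error is then at most $\varepsilon/2+\sigma\le\varepsilon$. ∎

### 4.3 Weight Inheritance

With inheritance, parent and offspring share all but a few trained blocks. Selection then sees the effect of a mutation exactly.

**Theorem 4.** *With weight inheritance and the gradient trainer, w.h.p. $T_\varepsilon=\Theta(n)$ for every fixed $\varepsilon\in(0,0.18]$. Moreover, $\mathbb E[T_0]=\Theta(n\log n)$.*

The upper bounds use fitness levels [Wegener, 2003]. As in Lv et al. [2024], we treat the triangles first and the segments second.

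*Proof.* The number $u$ of uncovered green triangles never increases. A generation that consists of a single addition of type B or C decreases it with total probability at least

$$\frac1e\cdot\frac29\cdot\frac{2u}n.$$

By a Chernoff bound, w.h.p. $u\le\varepsilon n/2$ after $O(n)$ generations, and then the error is at most $\varepsilon$. Summing the expected waiting times shows that $u=0$ is reached in expected time $O(n\log n)$.

From then on, the number $w=3n/4-J$ of misclassified segments never increases. A given uncovered green segment is corrected by a single A-type addition with probability at least $\frac1e\cdot\frac19\cdot\frac4{3n}$.

Because identical blocks are merged, there are at most $n/2$ B-type blocks, and a covered white segment is covered by exactly one of them. Changing this block to type C corrects the segment and keeps the triangle. This happens with probability at least $\frac1e\cdot\frac1{18}\cdot\frac2n$. Hence $w$ decreases with probability at least $w/(9en)$, and $\mathbb E[T_0]=O(n\log n)$.

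For the lower bounds, note that for any given $t=\Omega(n)$, the first $t$ generations w.h.p. contain at most $3t$ operations. By Lemma 3, the initial network w.h.p. misses at least $0.183n$ green triangles. Each operation covers at most one more, and error at most $0.18$ requires $u\le0.18n/\tau$. Thus w.h.p. $T_\varepsilon=\Omega(n)$.

Finally, only A-type blocks can cover the segments of even sectors, and at least $n/4$ of these segments are initially uncovered. New A-type blocks land independently and uniformly on the $3n/4$ green segments. After $\frac n2\ln n$ such blocks, the expected number of these segments that have never been hit is $\Omega(n^{1/3})$. The corresponding events are pairwise negatively correlated, so Chebyshev's inequality shows that w.h.p. at least one segment remains. Thus $\mathbb E[T_0]=\Omega(n\log n)$. ∎

## 5 Conclusion

We analyzed the (1+1)-ENAS algorithm on UNIFORM with local training in place of optimal training. With training from scratch, every local trainer turns the linear runtime into an exponential one, and on polynomial budgets the search amounts to trying many initializations of one architecture. For the gradient trainer, retraining the parent reaches any fixed accuracy in $[0.82,1)$ in $\Theta(n^{3/2})$ generations, and weight inheritance does so in $\Theta(n)$. These bounds are the same for local and global mutation, so on this problem the training protocol matters far more than the choice between the two operators.

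The upper bounds are proved only for the gradient trainer, and the lower bounds assume a constant range. It remains open how fast the range must grow with $n$ before training from scratch becomes efficient. Populations and the aging selection of Real et al. [2019] are natural further applications of Lemma 2.

## Appendix

*Proof of Lemma 1.* Here we use radians and ordinary area. Let $\alpha=\pi/n$ and $h=\cos\alpha$. After a rotation and possibly a reflection, the block has angle $\theta\in(0,2\alpha)$, an even sector is centered at 0, and an odd sector is centered at $2\alpha$. The block lies within these two sectors.

Let $W_X(\theta)$ be the white area covered by a block of type $X$. The area of the block is fixed, so gradient ascent on the accuracy is gradient descent on $W_X$.

*Type B.* The trailing radius of the block lies in the even sector, and is white up to distance at least $h$ from the origin. The leading radius lies in the odd sector, and can be white only beyond distance $h$. Hence

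$$W_B'(\theta)\le\frac{1-h^2}2-\frac{h^2}2<0.$$

The block moves to the center of the odd sector.

*Type A.* Parametrize the chord of the block by the signed distance $z$ from its midpoint. Under rotation, the block grows across the chord with normal speed $z$. Thus $W_A'$ is the integral of $z$ over the white part of the chord. In particular, $|W_A'|\le(1-h^2)/2$.

The chord point with polar angle $\theta+\varphi$, where $|\varphi|\le\alpha$, has $z=h\tan\varphi$. As $\varphi$ increases, this point passes through the even segment, the even triangle, the odd triangle and the odd segment. The three transitions occur at $\varphi=-\theta/2$, $\alpha-\theta$ and $\alpha-\theta/2$. Let $\omega=1$ if the odd segment is white, and $\omega=0$ otherwise. Then

$$W_A'(\theta)=\frac{h^2}2\Big[\tan^2(\alpha-\theta)-\tan^2\frac\theta2+\omega\Big(\tan^2\alpha-\tan^2\big(\alpha-\tfrac\theta2\big)\Big)\Big].$$

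For $\omega=1$ this is positive, because $\tan\alpha>\tan\frac\theta2+\tan(\alpha-\frac\theta2)$. The block then moves to the even segment. For $\omega=0$ it is positive when $\theta<2\alpha/3$ and negative when $\theta>2\alpha/3$.

Every even sector has one neighbor of each kind, so its segment attracts an arc of length $2\alpha+2\alpha/3=8\alpha/3$. The segment of an entirely green sector attracts an arc of length $2\cdot4\alpha/3=8\alpha/3$. All green segments are therefore equally likely.

*Type C.* A triangle is a sector minus its segment, so

$$W_C'=W_B'-W_A'\le1-\tfrac32h^2<0.$$

The block moves to the center of the odd sector. Thus, for both B and C, each odd sector attracts an arc of length $4\alpha$.

At the finitely many unstable critical angles, we let the block move in either direction. No block moves farther than one sector width, which gives (T1) with $r=1$. Property (T2) holds because the blocks are trained separately, and the block in (T3) ends exactly on the green sector. ∎
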